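# A Short Proof of the Age of Information Regret Bounds under Non-stationary Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang, Zhang, Cheng, and Zhao stated that, over $K$ drifting channels with variation budget $V_T$, every scheduler has worst-case Age of Information (AoI) regret $\Omega((KV_T)^{1/3}T^{2/3})$, while REXP3 achieves $O((K\log K\cdot V_T)^{1/3}T^{2/3})$. We derive both bounds from one recursion for the expected age. The upper bound rests on the observation that a failed transmission leaves the REXP3 weights unchanged. The proof needs no coupling, rearrangement of schedules, or truncation, and it avoids the factor $\log T$ in those authors' later analysis. All bandit estimates are proved here. The argument also extends to multiple sources that are decoupled from the channels.

**Index Terms**—Scheduling, Age of Information, multi-armed bandits, non-stationary channel.

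## I. INTRODUCTION

Remote monitoring and control depend on fresh status updates. Age of Information (AoI) measures freshness by the age of the newest update at the destination. When the channels are unreliable and unknown, a scheduler must learn which one to use. The extra age it accumulates while learning is its *AoI regret*.

For stationary channels, AoI regret was analyzed for one source in [1] and for several sources in [2]. Both analyses relate it to the number of suboptimal channel choices. Abruptly switching channels were treated in [3]. For ordinary bandit rewards, drift under a variation budget was studied in [4], where the EXP3 algorithm of [5] was restarted periodically to obtain REXP3.

The result we reprove is the single-source characterization of Wang, Zhang, Cheng, and Zhao [6, Theorems 1 and 2]. Their upper bound argument replaces suboptimal channels by the worst ones, moves those slots to the front, and invokes [4] for the number of incorrect choices. However, [4] bounds the lost reward, which can be small even when that number is large. The extended version [7] works with lost reward instead. It couples the learner to the oracle and truncates long runs of failures. This covers every policy but costs a factor $\log T$ [7, Lemma 2], so it does not recover the bound stated in [6].

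The difficulty is that a poor choice costs more when the age is high, and choices and ages are dependent. Our contributions are as follows.

- We control this dependence with a one-step inequality. The age grows only after a failure, and a failure does not change the REXP3 weights. Summing the inequality gives the upper bound of [6] with no factor $\log T$.
- We obtain the lower bound from the same age recursion, one slot at a time, with an explicit constant.
- We extend the argument to decoupled multi-source systems [6, Theorems 3 and 4].

The hard instance and the exponential-weights calculation are due to [4], [5], and are included to make the proof self-contained. Our age recursion is a performance-difference identity. Combining such an identity with a slowly changing learner is a known idea for online Markov decision processes [8], and the slow change of EXP3 is used in this way in [9].

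Section II gives the model and the recursion. Section III proves the two single-source bounds. Section IV gives the multi-source extension, and Section V concludes.

## II. SYSTEM MODEL

This section recalls the model of [6] and derives the identity behind both bounds. Logarithms are natural.

### A. Source Model

In each slot $t=1,\dots,T$, the source sends a fresh packet over a chosen channel $k_t\in\{1,\dots,K\}$. The scheduler then observes the success indicator $X_t$. The age at the end of slot $t$ is

$$h(t)=1+(1-X_t)\,h(t-1),\qquad h(0)=1. \tag{1}$$

### B. Drifting Channel Model

The service rates $\mu_k(t)$ are fixed in advance and unknown to the scheduler. Given the past and $k_t$, the outcome $X_t$ is Bernoulli with mean $\mu_{k_t}(t)$. Write

$$\mu^*(t)=\max_k\mu_k(t),\qquad v_t=\max_k|\mu_k(t+1)-\mu_k(t)|.$$

**Assumption 1.** $\sum_{t<T}v_t\le V_T$, where $V_T=T^\alpha/K$ and $\alpha\in(0,1)$.

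**Assumption 2.** There is a constant $p>0$ with $\mu_k(t)\ge p$ for all $k,t$.

Assumption 2 is made within the proof of [6, Theorem 2] and is stated separately in [7]. Remark 1 shows that it is needed.

### C. Performance Metrics

Let $h^*(t)$ be the age of the oracle that always uses a channel of rate $\mu^*(t)$. Let $\mathcal F_t$ be the history of choices and outcomes through slot $t$. For any policy, define

$$g_t=\mu^*(t)-\mathbb E[X_t\mid\mathcal F_{t-1}],\qquad y_t=\mathbb E[g_t\,h(t-1)],\qquad d_t=\mathbb E h(t)-\mathbb E h^*(t).$$

Thus $g_t\in[0,1]$ is the service rate lost in slot $t$, and $y_t$ is this loss weighted by age. The AoI regret and the reward regret are, respectively,

$$R(T)=\sum_{t=1}^T d_t,\qquad G(T)=\sum_{t=1}^T\mathbb E g_t.$$

Conditioning (1) on $\mathcal F_{t-1}$ gives $\mathbb Eh(t)=1+(1-\mu^*(t))\,\mathbb Eh(t-1)+y_t$. The oracle satisfies the same equation without $y_t$. Subtracting,

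$$d_t=(1-\mu^*(t))\,d_{t-1}+y_t,\qquad d_0=0. \tag{2}$$

Since ages are at least one, induction gives

$$d_t\ge y_t\ge\mathbb E g_t\ge0. \tag{3}$$

In particular, the oracle is an optimal policy.

If ages are read at the start of each slot, as in [7], the regret omits the term $d_T$. The upper bounds below still hold, and the lower bounds are multiplied by $1-1/T$.

## III. CHANNEL SCHEDULING FOR A SINGLE SOURCE

We first bound the regret of every policy from below, and then bound the regret of REXP3 from above.

### A. Lower Bound on AoI Regret

**Theorem 1.** *For every $K\ge2$ and $T\ge1$, there is a distribution over service rates in $[1/2,3/4]$ satisfying Assumption 1 under which every policy has average AoI regret at least $\frac1{16}(KV_T)^{1/3}T^{2/3}$.*

By (3), it suffices to show that the best channel is missed with constant probability in each slot. We use the chain rule for relative entropy and Pinsker's inequality, $|P(E)-Q(E)|\le\sqrt{\mathrm{KL}(P\|Q)/2}$ for every event $E$ [10].

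*Proof.* Set

$$\epsilon=\tfrac14(KV_T/T)^{1/3}\le\tfrac14,\qquad n=\lceil K/(32\epsilon^2)\rceil.$$

Divide time into blocks of $n$ slots, the last possibly shorter. Independently in each block, give one uniformly chosen *good* channel the rate $\frac12+\epsilon$, and give the others the rate $\frac12$. The variation is at most $\epsilon T/n\le32\epsilon^3T/K\le V_T$.

Fix a slot $t$. Let $P_k$ be the law of the history up to and including the choice $k_t$, given that channel $k$ is good in the current block. Let $P_0$ be this law when all rates in the current block are replaced by $\frac12$. Let $N_k$ count the uses of channel $k$ in this block before slot $t$.

Only those $N_k$ outcomes have different conditional laws under $P_0$ and $P_k$. The chain rule therefore gives

$$\mathrm{KL}(P_0\|P_k)=-\tfrac12\log(1-4\epsilon^2)\,\mathbb E_0N_k\le4\epsilon^2\,\mathbb E_0N_k.$$

Since $\sum_kN_k\le n-1\le K/(32\epsilon^2)$, these divergences have average at most $1/8$. By Pinsker's inequality and concavity of the square root, the probability of choosing the good channel is

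$$\frac1K\sum_kP_k(k_t=k)\le\frac1K\sum_kP_0(k_t=k)+\frac14=\frac1K+\frac14\le\frac34.$$

Hence $\mathbb Eg_t$, averaged over the rates, is at least $\epsilon/4$ for every $t$. By (3), the average AoI regret is at least $\epsilon T/4$. ∎

### B. REXP3 and Its AoI Regret Upper Bound

We use the algorithm and parameters of [4], [6]:

$$\Delta=\left\lceil(K\log K)^{1/3}(T/V_T)^{2/3}\right\rceil,\qquad \gamma=\min\left\{1,\sqrt{\frac{K\log K}{(e-1)\Delta}}\right\}.$$

> **Algorithm 1: REXP3**
>
> Divide time into batches of $\Delta$ slots. At the start of each batch, set every weight to $1$. In slot $t$:
>
> 1. Set $W_t=\sum_kw_t^k$ and $q_t^k=(1-\gamma)w_t^k/W_t+\gamma/K$.
> 2. Draw $k_t$ from $q_t$ and observe $X_t$.
> 3. For each $k$, set $\hat X_t^k=X_t\,\mathbb I(k_t=k)/q_t^k$ and $w_{t+1}^k=w_t^k\exp(\gamma\hat X_t^k/K)$.

**Theorem 2.** *Under Assumptions 1 and 2, REXP3 has AoI regret $O((K\log K\cdot V_T)^{1/3}T^{2/3})$. Explicitly, for every $K\ge2$ and $T\ge1$,*

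$$R(T)\le\frac{9+4\rho}{p^3}\,(K\log K\cdot V_T)^{1/3}T^{2/3},\qquad \rho=\left(\frac{K^3\log K}{T^{1+2\alpha}}\right)^{1/3}.$$

For each $K$, the number $\rho$ decreases to zero with $T$. Moreover, $\Delta=\lceil\rho T\rceil$, so the leading constant is at most $13/p^3$ whenever one batch fits in the horizon.

The first step of the proof contains the whole AoI argument. The second is the usual analysis of REXP3, and the third substitutes the parameters.

*Proof.* **Step 1: From AoI regret to reward regret.** For REXP3,

$$g_t=\mu^*(t)-\sum_kq_t^k\mu_k(t).$$

If $X_t=0$ and no restart follows, then $q_{t+1}=q_t$, so $g_{t+1}\le g_t+2v_t$. At a restart we still have $g_{t+1}\le1$. Define the deterministic numbers $\delta_t=2v_t+\mathbb I(\Delta\text{ divides }t)$. Then

$$(1-X_t)\,g_{t+1}\le(1-X_t)\,g_t+\delta_t. \tag{4}$$

Given the past, each transmission fails with probability at most $1-p$. Thus (1) gives $\mathbb Eh(t)\le1/p$ by induction. Multiply (1) by $g_{t+1}$, apply (4), and take expectations. Since $g_th(t-1)$ is determined by $\mathcal F_{t-1}$,

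$$y_{t+1}\le\mathbb Eg_{t+1}+(1-p)\,y_t+\delta_t/p,\qquad y_1=\mathbb Eg_1. \tag{5}$$

Put $Y=\sum_{t\le T}y_t$. Summing (2) and (5), whose terms are nonnegative, gives

$$R(T)\le(1-p)R(T)+Y,\qquad Y\le G(T)+(1-p)Y+\frac1p\sum_{t<T}\delta_t.$$

Therefore

$$R(T)\le\frac{G(T)}{p^2}+\frac{2V_T+T/\Delta}{p^3}. \tag{6}$$

**Step 2: The reward regret.** Fix a batch $B$, and let $k$ be a best channel in its first slot. Write $\eta=\gamma/K$ and $z_t=\eta X_t/q_t^{k_t}\in[0,1]$. In this step, $W_{t+1}$ is the total weight after slot $t$ and before any reset. Using $\log(1+x)\le x$ and $e^z-1\le z+z^2$ on $[0,1]$,

$$(1-\gamma)\log\frac{W_{t+1}}{W_t}\le(1-\gamma)\frac{w_t^{k_t}}{W_t}(e^{z_t}-1)\le q_t^{k_t}(z_t+z_t^2)\le\eta X_t+\frac{\eta^2}{q_t^{k_t}}. \tag{7}$$

The total weight starts at $K$ and ends at no less than the weight of channel $k$. So the left side, summed over $B$, is at least $(1-\gamma)(\eta\sum_{t\in B}\hat X_t^k-\log K)$.

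Take expectations, using $\mathbb E\hat X_t^k=\mu_k(t)$ and $\mathbb E[1/q_t^{k_t}]=K$, and divide by $\eta$:

$$\sum_{t\in B}\bigl(\mu_k(t)-\mathbb EX_t\bigr)\le2\gamma\Delta+\frac{K\log K}{\gamma}.$$

If $\gamma<1$, the right side equals $(e+1)\gamma\Delta$. If $\gamma=1$, the left side is at most $\Delta$. In both cases the left side is at most $4\gamma\Delta$.

The difference $\mu^*(t)-\mu_k(t)$ is zero in the first slot of $B$. In each remaining slot it is at most twice the variation within $B$. Adding this difference and summing over batches gives

$$G(T)\le4\gamma\Delta\lceil T/\Delta\rceil+2(\Delta-1)V_T. \tag{8}$$

**Step 3: The parameters.** Put $\theta=(K\log K\cdot V_T/T)^{1/3}$. The batch length before rounding is

$$\rho T=\theta T/V_T=K\log K/\theta^2.$$

Hence $\gamma\le\theta$, $\ \Delta\lceil T/\Delta\rceil\le T+\Delta-1\le(1+\rho)T$, and $(\Delta-1)V_T\le\theta T$. By (8),

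$$G(T)\le(6+4\rho)\,\theta T.$$

Since $V_T\le T$ and $K\log K\ge1$, both $V_T/T$ and $1/\Delta$ are at most $(V_T/T)^{1/3}\le\theta$. Thus $2V_T+T/\Delta\le3\theta T$, and (6) gives $R(T)\le(9+4\rho)\theta T/p^3$. ∎

This completes the proof of the main result. The following remarks explain the form of Theorem 2.

**Remark 1** (Assumption 2 cannot be dropped). Take $T\ge2$ and two channels with constant rates $1/T$ and $0$. With probability at least $(1-1/T)^T\ge1/4$, every transmission fails. On that event REXP3 has $g_t=1/(2T)$ and $h(t-1)=t$. By (3), $R(T)\ge\sum_t t/(8T)\ge T/16$.

**Remark 2** (A correction for short horizons is necessary). Take $K=T\ge2$ and use $\epsilon=1/8$ in the proof of Theorem 1. There is one block and no variation, yet every policy has average regret at least $T/32$. Here $(K\log K\cdot V_T)^{1/3}T^{2/3}=o(T)$. Thus no policy attains that rate with one constant for all pairs $(K,T)$.

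**Remark 3** (Step 1 must use a property of the policy). Take constant rates $1/2$ and $1/4$, and fix an integer $1\le\ell\le T$. Choose the worse channel exactly when $h(t-1)=\ell$. Then (3) gives $R(T)\ge\ell\,G(T)>0$. So no constant-factor reduction to reward regret holds for all policies.

## IV. SOURCE AND CHANNEL SCHEDULING FOR DECOUPLED SOURCES

Now suppose that there are $M$ sources, each of initial age one. The scheduler chooses a source and a channel separately, and a success resets only that source's age. The regret $R(T)$ compares the sum of the ages with that of an optimal policy. The Max Age REXP3 policy of [6] serves an oldest source and chooses the channel by Algorithm 1.

**Theorem 3.** *For every $M$, the lower bound of Theorem 1 holds in the decoupled system. Under Assumptions 1 and 2, Max Age REXP3 satisfies*

$$R(T)\le(10+4\rho)(M/p)^3\,(K\log K\cdot V_T)^{1/3}T^{2/3}.$$

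Compared with [7, Theorem 4], this bound has no factor $\log T$ but has $M^3$ in place of $M^2$. The proof applies the preceding argument to the sorted ages.

*Proof.* Set $a_0\equiv0$. For $1\le j\le M$, set $a_j(0)=1$ and

$$a_j(t)=1+X_t\,a_{j-1}(t-1)+(1-X_t)\,a_j(t-1).$$

By induction, the $j$th smallest age is at least $a_j(t)$, with equality if an oldest source is always served. In particular, $a_{j-1}\le a_j$.

Let $a_j^*$ be the same process when a best channel is always used. Put $d_t^j=\mathbb Ea_j(t)-\mathbb Ea_j^*(t)$ and $y_t^j=\mathbb E[g_ta_j(t-1)]$. As in (2),

$$d_t^j=\mu^*(t)\,d_{t-1}^{j-1}+(1-\mu^*(t))\,d_{t-1}^j+y_t^j-y_t^{j-1}. \tag{9}$$

Every $d_t^j$ is therefore nonnegative, so serving an oldest source over a best channel is optimal. Also $d_t^1\ge\mathbb Eg_t$, so the proof of Theorem 1 gives the lower bound.

For the upper bound, put $Y_j=\sum_{t\le T}y_t^j$. Summing (9) over $j\le i$ and $t\le T$ gives

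$$Y_i=\sum_{j\le i}d_T^j+\sum_{t\le T}\mu^*(t)\,d_{t-1}^i\ge p\sum_{t\le T}d_t^i. \tag{10}$$

Within a batch, an update raises the probability of channel $k_t$ by at most $(1-\gamma)(w_t^{k_t}/W_t)(e^{z_t}-1)$. By (7), this is at most $2\eta\le\gamma$. The other probabilities decrease by the same total amount. Hence $g_{t+1}\le g_t+\delta_t+\gamma$ after either outcome, including at restarts. By Step 3, $\sum_{t<T}(\delta_t+\gamma)\le4\theta T$.

Since $a_{j-1}\le a_j$,

$$\mathbb E[a_j(t)-1\mid\mathcal F_{t-1}]\le p\,a_{j-1}(t-1)+(1-p)\,a_j(t-1).$$

Induction gives $\mathbb Ea_j(t)\le j/p$. As in (5), it follows that

$$y_{t+1}^j\le\mathbb Eg_{t+1}+p\,y_t^{j-1}+(1-p)\,y_t^j+(\delta_t+\gamma)M/p.$$

Summing over $t$ yields $Y_j\le Y_{j-1}+G(T)/p+4M\theta T/p^2$, with $Y_0=0$. By (10),

$$R(T)\le\frac1p\sum_{i=1}^MY_i\le\frac{M^2G(T)}{p^2}+\frac{4M^3\theta T}{p^3}.$$

The bound $G(T)\le(6+4\rho)\theta T$ completes the proof. ∎

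## V. CONCLUSION

Identity (2) expresses AoI regret through the lost service rate weighted by age. Because ages are at least one, the bandit lower bound carries over directly. Because failures leave the REXP3 weights unchanged, the weighting costs only a constant factor, plus terms for drift and restarts. These two facts prove the single-source bounds of [6] and extend to decoupled sources. The coupled system of [6] has a different oracle and is not treated here.
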